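\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ran}{\mathrm{ran}\,}

\title{Convergence of generalized basis pursuit denoising for arbitrary data under sharp step size conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Loris and Verhoeven for minimizing $\|Au\|_1$ subject to $\|Ku-y\|\leq\epsilon$ is studied. For every relaxation parameter $0<\theta\leq1$ its exact step size region is found to be $\tau_1\|K\|^2<4/(2+\theta)$, $\tau_2\|A\|^2<4/3$. In this region the model iterates are shown to converge for all $y$ and all $\epsilon\geq0$. Lagrange multipliers need not exist, the minimizer need not be unique, and the constraint need not be feasible. In the infeasible case the limit minimizes $\|Au\|_1$ among the least squares solutions. The growth of the multipliers is determined when the iteration has no fixed point. An example shows that the result does not extend to all semialgebraic convex penalties.
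\end{abstract}

\section{Introduction}

This paper has two goals. The first is to find all step sizes for which the generalized basis pursuit denoising algorithm (GBPDNA) of \citet{LV} is guaranteed to converge. The second is to prove that, for these step sizes, it converges whatever the data are.

In tomography and other linear inverse problems, a model $u$ with sharp edges is often recovered from data $y$ by solving
\begin{equation}
\min_{\|Ku-y\|\leq\epsilon}\|Au\|_1.\label{problem}
\end{equation}
Here $K$ and $A$ are real matrices, and $\|q\|_1=\sum_i\|q_i\|$ is a sum of Euclidean norms of disjoint blocks of $q$. Isotropic total variation is the standard example. GBPDNA solves (\ref{problem}) with matrix-vector products and two projections. It has two step sizes $\tau_1,\tau_2$ and a relaxation parameter $\theta$. Theorem~1 of \citet{LV} asserts convergence to a fixed point when $\tau_1\|K\|^2<1$, $\tau_2\|A\|^2<1$ and $0<\theta\leq1$.

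The proof of that theorem compares the iterates with a solution of the variational equations, and this restricts the data. Let $y_0$ be the orthogonal projection of $y$ on $\ran K$, and let
\begin{equation}
\epsilon_0=\|y-y_0\|
\end{equation}
be the smallest attainable misfit. The variational equations can be solved if $\epsilon>\epsilon_0$, or if $\epsilon=\epsilon_0=0$. If $\epsilon=\epsilon_0>0$, problem (\ref{problem}) has a minimizer, but the iteration has no fixed point unless the minimum is zero. If the noise level is underestimated, so that $\epsilon<\epsilon_0$, there is no feasible model. Telling these cases apart requires the solution of a least squares problem.

Our main result, Theorem~\ref{main}, is the following. If
\begin{equation}
0<\theta\leq1,\qquad \tau_1\|K\|^2<\frac{4}{2+\theta},\qquad \tau_2\|A\|^2<\frac43,\label{region}
\end{equation}
then for every $y$, every $\epsilon\geq0$ and every starting point, the whole sequence $u^n$ converges to a solution of
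\begin{equation}
\min_{\|Ku-y\|\leq\max(\epsilon,\epsilon_0)}\|Au\|_1.\label{relaxed}
\end{equation}
Neither step size bound can be weakened, however small the other step size is. Throughout the paper the spaces are finite dimensional and $0<\theta\leq1$, as in the original theorem.

Section~\ref{algsection} gives the algorithm and compares the result with earlier work. Section~\ref{lyapsection} constructs a Lyapunov functional on the whole region (\ref{region}). Convergence is proven in Section~\ref{fixedsection} when a fixed point exists, for general convex functions, and in Section~\ref{allsection} for arbitrary data. Section~\ref{sharpsection} contains the examples that show sharpness.

\section{Algorithm and comparison of convergence results}
\label{algsection}

\subsection{The algorithm}

The step sizes are absorbed by multiplying $K,y,\epsilon$ by $\sqrt{\tau_1}$ and $A$ by $\sqrt{\tau_2}$. Condition (\ref{region}) then reads
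\begin{equation}
0<\theta\leq1,\qquad \|K\|^2<\frac4{2+\theta},\qquad\|A\|^2<\frac43,\label{steps}
\end{equation}
and it is assumed in Sections~\ref{lyapsection}--\ref{allsection}. For proper closed convex functions $H$ and $J$, the algorithm for minimizing $H(Au)+J(Ku)$ is
\begin{equation}
\left\{
\begin{array}{lcl}
\bar u^{n+1}&=&u^n-K^T(v^n+Ku^n-z^n)-A^Tw^n\\
w^{n+1}&=&\prox_{H^*}(w^n+A\bar u^{n+1})\\
u^{n+1}&=&u^n-K^T(v^n+Ku^n-z^n)-A^Tw^{n+1}\\
z^{n+1}&=&\prox_J(Ku^{n+1}+v^n)\\
v^{n+1}&=&v^n+\theta(Ku^{n+1}-z^{n+1}).
\end{array}\right.\label{alg}
\end{equation}
Problem (\ref{problem}) corresponds to $H=\mu\|\cdot\|_1$, with any $\mu>0$, and to the indicator function $J$ of the ball of radius $\epsilon$ around $y$.

We put $r^n=Ku^n-z^n$ and use $X^n=(u^n,w^n,v^n,r^n)$ as the state. The map $X^n\mapsto X^{n+1}$ is Lipschitz continuous. Its fixed points are the points $(u,w,v,0)$ with
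\begin{equation}
w\in\partial H(Au),\qquad v\in\partial J(Ku),\qquad A^Tw+K^Tv=0,\label{kkt}
\end{equation}
and such a $u$ is a minimizer. We also define
\begin{equation}
q^{n+1}=Au^{n+1}-(1-AA^T)(w^{n+1}-w^n),\qquad b^{n+1}=v^n+r^{n+1}.\label{qb}
\end{equation}
The iteration gives
\begin{equation}
w^{n+1}\in\partial H(q^{n+1}),\qquad b^{n+1}\in\partial J(z^{n+1}),\qquad v^{n+1}=(1-\theta)v^n+\theta b^{n+1}.\label{incl}
\end{equation}

\subsection{Earlier results on step sizes}

For $\theta=1$, iteration (\ref{alg}) is an instance of the generalized Chambolle--Pock algorithm analyzed by \citet{CKCH} under the conditions $\|K\|\leq1$ and $\|A\|\leq1$. If in addition $A=1$, it is the algorithm of \citet{CP}, for which the sharp bound $\|K\|^2<4/3$ is known \citep{HMYa,LiYan22,BUG}. The constant $4/3$ also governs the related algorithm for penalized least squares \citep{LiYan21}. For $A=1$ and $\epsilon=0$ one obtains the linearized augmented Lagrangian method, where the sharp constant $4/(2+\theta)$ is due to \citet{HMYb}. Sufficient conditions for alternating direction methods that combine indefinite proximal terms with a dual step length, including lengths above $1$, are given by \citet{LST} and \citet{GJH}.

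Each constant in (\ref{steps}) has thus appeared in special cases. Theorem~\ref{fixed} shows that the two are valid simultaneously, for every $0<\theta\leq1$ and every $H$ and $J$. Like \citet{BUG}, we include function values in the Lyapunov functional. The way in which subgradient inequalities from different iterations are combined is an instance of the multiplier method of \citet{ZF}; see \citet{LRP} for its use in optimization.

\subsection{Earlier results without a fixed point}

The results above assume that a saddle point exists. Without this assumption, \citet{RLY} show that strong duality suffices for the Douglas--Rachford algorithm to reach the optimal value on average and along a subsequence. \citet{BM} prove convergence of the primal iterates of that algorithm for inconsistent problems, provided that the variational equations of a minimally shifted problem have a solution. For problem (\ref{problem}) with $0<\epsilon\leq\epsilon_0$, the minimally shifted ball is tangent to $\ran K$, and this assumption fails unless the minimum in (\ref{relaxed}) is zero. Inconsistent linear equations, which correspond to $\epsilon=0$, are treated by \citet{Mal}. \citet{ACT} study the augmented Lagrangian method for infeasible convex problems.

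In Section~\ref{allsection} the iterates are compared with a solution path of finite length. This idea comes from the theory of non-autonomous gradient and monotone systems \citep{AC,ACC}. It gives boundedness, but it does not by itself give convergence when minimizers are not unique. The additional arguments are Lemmas~\ref{wlemma} and~\ref{ulemma}.

\section{Explicit formulas for a Lyapunov functional}
\label{lyapsection}

For $X=(u,w,v,r)$ define the quadratic form
\begin{equation}
\begin{aligned}
\Phi(X)={}&\tfrac12\|u-K^T(v+r)-\tfrac12A^Tw\|^2+\tfrac12\|w\|^2-\tfrac38\|A^Tw\|^2\\
&+\tfrac1{2\theta}\|v\|^2+\tfrac12\langle v,r\rangle+\tfrac{3-\theta}4\|r\|^2-\tfrac14\|K^T(v+r)\|^2.
\end{aligned}\label{Phi}
\end{equation}
The second line equals
\[
\tfrac1{2+\theta}\|v+r\|^2-\tfrac14\|K^T(v+r)\|^2
+\tfrac{2-\theta}{2(2+\theta)}\left(\tfrac1\theta\|v\|^2-\langle v,r\rangle+\tfrac{1+\theta}2\|r\|^2\right).
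\]
Hence $\Phi$ is positive definite under (\ref{steps}).

In the rest of this section we consider a single step. An iterate without index is taken at $n+1$, a primed iterate is taken at $n$, and $\delta$ denotes the increment of an expression from $n$ to $n+1$. With $\bar v=v+r$, put
\begin{equation}
\begin{aligned}
D_n={}&\|\delta w\|^2-\tfrac34\|A^T\delta w\|^2+\tfrac1{2+\theta}\|\delta\bar v\|^2-\tfrac14\|K^T\delta\bar v\|^2\\
&+\tfrac{(1+\theta)(2-\theta)}{4(2+\theta)}\|r+r'\|^2.
\end{aligned}
\end{equation}
The vectors $\delta\bar v=(1+\theta)r-r'$ and $r+r'$ determine $r$ and $r'$. So there is a $c>0$ with
\begin{equation}
D_n\geq c\left(\|w^{n+1}-w^n\|^2+\|r^n\|^2+\|r^{n+1}\|^2\right).\label{Dlower}
\end{equation}
A \emph{reference point} is a point $\hat X=(\hat u,\hat w,\hat v,0)$ with $A^T\hat w+K^T\hat v=0$. It need not be a fixed point.

\begin{lemma}\label{identity}
For every reference point $\hat X$,
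\begin{equation}
\begin{aligned}
-\delta\Phi(X-\hat X)=D_n&+\langle q-A\hat u,\,w-\hat w+\tfrac12\delta w\rangle\\
&+\langle z-K\hat u+\tfrac12\delta z,\,\bar v-\hat v\rangle.
\end{aligned}\label{ideq}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=A^Tw$ and $k=K^T\bar v$. We use only the linear relations
\[
\delta u=-k'-a,\qquad\delta v=\theta r,\qquad q=A(u+\delta a)-\delta w,\qquad z=Ku-r,
\]
the last one at both indices. They still hold after $\hat u,\hat w,\hat v,A\hat u,K\hat u$ are subtracted from $u,w,v,q,z$. We may therefore take $\hat X=0$. The two inner products in (\ref{ideq}) then add up to $S_1-S_2-S_3$, where
\begin{gather*}
S_1=\langle u+\delta a,a+\tfrac12\delta a\rangle+\langle u+\tfrac12\delta u,k\rangle,\\
S_2=\langle\delta w,w+\tfrac12\delta w\rangle,\qquad S_3=\langle r+\tfrac12\delta r,v+r\rangle.
\end{gather*}
Let $x=u-k-\frac12a$. Then $\delta x=-(k+a+\frac12\delta a)$ and $u=\frac12(x+x')+\frac12k-\frac14\delta a$. It follows that
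\begin{align*}
S_1&=-\langle u,\delta x\rangle+\langle\delta a,a+\tfrac12\delta a\rangle-\tfrac12\langle k'+a,k\rangle\\
&=-\tfrac12\delta\|x\|^2+\tfrac12\langle k,\delta k\rangle+\tfrac34\langle\delta a,a+\tfrac12\delta a\rangle\\
&=-\delta\left(\tfrac12\|x\|^2-\tfrac14\|k\|^2-\tfrac38\|a\|^2\right)+\tfrac14\|\delta k\|^2+\tfrac34\|\delta a\|^2.
\end{align*}
The mixed terms in $a$ and $k$ have cancelled, which is why the conditions on $A$ and $K$ separate. Next, $S_2=\frac12\delta\|w\|^2+\|\delta w\|^2$. Finally, from
\[
\langle r,v\rangle=\tfrac1{2\theta}\delta\|v\|^2+\tfrac\theta2\|r\|^2,\qquad
\langle\delta r,v\rangle=\delta\langle v,r\rangle-\theta\langle r,r'\rangle
\]
we obtain
\begin{align*}
S_3={}&\delta\left(\tfrac1{2\theta}\|v\|^2+\tfrac12\langle v,r\rangle\right)+\tfrac{3+\theta}2\|r\|^2-\tfrac{1+\theta}2\langle r,r'\rangle\\
={}&\delta\left(\tfrac1{2\theta}\|v\|^2+\tfrac12\langle v,r\rangle+\tfrac{3-\theta}4\|r\|^2\right)\\
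&+\tfrac1{2+\theta}\|(1+\theta)r-r'\|^2+\tfrac{(1+\theta)(2-\theta)}{4(2+\theta)}\|r+r'\|^2.
\end{align*}
Thus $S_1-S_2-S_3=-\delta\Phi(X)-D_n$.
\end{proof}

For a proper closed convex function $f$ write
\[
[x,p]_f=f(x)+f^*(p)-\langle x,p\rangle.
\]
This bracket is nonnegative, is convex in each argument, and vanishes exactly when $p\in\partial f(x)$. When all terms are finite,
\begin{equation}
\langle x-\hat x,p-\hat p\rangle=[x,\hat p]_f+[\hat x,p]_f-[x,p]_f-[\hat x,\hat p]_f.\label{four}
\end{equation}
Given a reference point, define
\begin{align}
V(X;\hat X)&=\Phi(X-\hat X)+\tfrac12[A\hat u,w]_H+[K\hat u,v]_J+\tfrac12[z,\hat v]_J+\tfrac\theta2[z,v]_J,\label{V}\\
G_n&=[q,\hat w]_H+[A\hat u,w]_H+[z,\hat v]_J+[K\hat u,b]_J,\\
\Gamma&=[A\hat u,\hat w]_H+[K\hat u,\hat v]_J.
\end{align}
We call $\Gamma$ the \emph{gap} of $\hat X$. It equals $H(A\hat u)+J(K\hat u)+H^*(\hat w)+J^*(\hat v)$, and it vanishes exactly at fixed points.

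\begin{lemma}\label{lyap}
If $V(X^n;\hat X)$ and $\Gamma$ are finite, then
\begin{equation}
V(X^{n+1};\hat X)+D_n+G_n\leq V(X^n;\hat X)+\Gamma.\label{lyapeq}
\end{equation}
\end{lemma}

\begin{proof}
All function values below are finite, by the assumption and (\ref{incl}). Since $\bar v=b+\theta r$, $v'=b-r$ and $v=b-(1-\theta)r$, the last inner product in (\ref{ideq}) equals
\begin{equation}
\begin{aligned}
&\langle z-K\hat u,b-\hat v\rangle+\tfrac{2+\theta}2\,\theta\langle z-K\hat u,b-v'\rangle\\
&\qquad+\tfrac{1+\theta}2\langle z-z',b-\hat v\rangle-\tfrac\theta2\,\delta\langle z-K\hat u,v-\hat v\rangle.
\end{aligned}\label{split}
\end{equation}
By (\ref{incl}) we have $[q,w]_H=[z,b]_J=0$. Formula (\ref{four}) therefore gives
\begin{align*}
\langle q-A\hat u,w-\hat w\rangle+\langle z-K\hat u,b-\hat v\rangle&=G_n-\Gamma,\\
\langle q-A\hat u,w-w'\rangle&\geq\delta[A\hat u,w]_H,\\
\langle z-z',b-\hat v\rangle&\geq\delta[z,\hat v]_J,
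\end{align*}
and also
\begin{equation}
\begin{aligned}
\theta\langle z-K\hat u,b-v'\rangle&\geq\theta\left([K\hat u,b]_J-[K\hat u,v']_J\right)\geq\delta[K\hat u,v]_J,\\
\delta\langle z-K\hat u,v-\hat v\rangle&=\delta\left([z,\hat v]_J+[K\hat u,v]_J-[z,v]_J\right).
\end{aligned}\label{vterms}
\end{equation}
The second inequality in (\ref{vterms}) uses convexity, $v=(1-\theta)v'+\theta b$ and $\theta\leq1$. Inserting these five relations in (\ref{ideq}) and (\ref{split}) gives (\ref{lyapeq}).
\end{proof}

\section{Proof of convergence when a fixed point exists}
\label{fixedsection}

Two elementary facts are used here and in the next section.
\begin{itemize}
\item[(a)] Suppose that nonnegative sequences satisfy $E_{n+1}+B_n\leq E_n+\alpha_n(1+E_n)$ for $n\geq1$, with $\sum\alpha_n<\infty$. Then $1+E_n\leq(1+E_1)\exp(\sum\alpha_n)$, the sequence $E_n$ converges, and $\sum B_n<\infty$.
\item[(b)] If $u^n$ is bounded and $D_n\to0$, then $X^{n+1}-X^n\to0$. For $w,v,r$ this follows from (\ref{Dlower}). The third line of (\ref{alg}) then shows that the second differences of $u^n$ tend to zero. So $m(u^{n+1}-u^n)=u^{n+m}-u^n+o(1)$ for each fixed $m$, and boundedness gives $u^{n+1}-u^n\to0$.
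\end{itemize}
The letter $C$ denotes positive constants that do not depend on $n$.

\begin{theorem}\label{fixed}
Let $H$ and $J$ be proper closed convex functions for which (\ref{kkt}) has a solution. Under condition (\ref{steps}), iteration (\ref{alg}) converges to a fixed point from every starting point.
\end{theorem}

\begin{proof}
Let $\hat X$ be any fixed point. The values $H^*(w^n)$ and $J(z^n)$ are finite for $n\geq1$, but $J^*(v^n)$ need not be. We therefore set $\tilde v^0=\hat v$ and $\tilde v^{n+1}=(1-\theta)\tilde v^n+\theta b^{n+1}$. Then $J^*(\tilde v^n)$ is finite, and $v^n-\tilde v^n=(1-\theta)^n(v^0-\hat v)$. Let $E_n$ be $V(X^n;\hat X)$ with $v^n$ replaced by $\tilde v^n$ inside the brackets.

The relations (\ref{vterms}) hold for $\tilde v$. Replacing $v$ by $\tilde v$ changes (\ref{split}) by at most
\[
C(1-\theta)^n\left(\|z^n-K\hat u\|+\|z^{n+1}-K\hat u\|\right).
\]
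This is at most $C(1-\theta)^n(1+E_n)$, because the iteration map is Lipschitz and fixes $\hat X$. The proof of Lemma~\ref{lyap} thus gives
\[
E_{n+1}+D_n+G_n\leq E_n+C(1-\theta)^n(1+E_n),\qquad n\geq1.
\]
By (a), $E_n$ converges, $X^n$ is bounded, and $D_n,G_n\to0$. By (b) and continuity, all cluster points of $X^n$ are fixed points.

We claim that the brackets in $E_n$ tend to zero. Since $G_n\to0$, this is true of $[A\hat u,w^n]_H$ and $[z^n,\hat v]_J$. Also $[K\hat u,b^n]_J\to0$, so convexity and the recursion for $\tilde v^n$ give $[K\hat u,\tilde v^n]_J\to0$. Lastly,
\[
[z^n,\tilde v^n]_J=[z^n,\hat v]_J+[K\hat u,\tilde v^n]_J-\langle z^n-K\hat u,\tilde v^n-\hat v\rangle\to0,
\]
because $\tilde v^n-b^n\to0$ and $0\leq\langle z^n-K\hat u,b^n-\hat v\rangle\leq G_{n-1}$.

Hence $\Phi(X^n-\hat X)$ converges for every fixed point $\hat X$. If $\hat X$ is a cluster point, the limit is zero.
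\end{proof}

\section{Proof of convergence for arbitrary data}
\label{allsection}

From now on $J$ is the indicator function of the ball of radius $\epsilon$ around $y$. We call $H$ \emph{admissible} if it is real valued, convex, Lipschitz, semialgebraic, and has bounded sublevel sets. The function $\mu\|\cdot\|_1$ is admissible. The component of $u^n$ in $\ker A\cap\ker K$ is constant and does not affect the other variables, so we assume $\ker A\cap\ker K=\{0\}$.

In Subsections~\ref{redsection}--\ref{convsection}, $H$ is admissible and $0<\epsilon\leq\epsilon_0$.

\subsection{Reduction to a one-parameter family}
\label{redsection}

Let $e=(y_0-y)/\epsilon_0$. This is a unit vector with $K^Te=0$. Let $\Pi$ be the orthogonal projection on $e^\perp\supseteq\ran K$, and put
\[
s_n=\langle v^n-y,e\rangle,\qquad p^n=\Pi v^n,\qquad\zeta^n=\Pi z^n,\qquad Y^n=(u^n,w^n,p^n,\Pi r^n).
\]
The last line of (\ref{alg}) gives
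\begin{equation}
s_{n+1}-s_n=\theta\left(\epsilon_0-\langle z^{n+1}-y,e\rangle\right)\in[0,2\epsilon_0].\label{sinc}
\end{equation}
So $s_n$ is nondecreasing.

For $s\in\mathbb R$ define a function on $e^\perp$ by
\begin{equation}
J_s(y_0+\omega)=\tfrac12\left(|s|-\sqrt{\epsilon^2-\|\omega\|^2}\right)_+^2-\tfrac12(|s|-\epsilon)_+^2\quad\text{for }\|\omega\|\leq\epsilon,
\end{equation}
and by $+\infty$ elsewhere. Up to a constant, this is the minimum of $\frac12(t-s)^2$ over all $t$ with $t^2+\|\omega\|^2\leq\epsilon^2$. Hence $J_s$ is closed and convex, and $J_s\geq J_s(y_0)=0$. Write $z=y+\omega+te$ in the minimization that defines $z^{n+1}$, and minimize over $t$ first. The result is
\[
\zeta^{n+1}=\prox_{J_{s_n}}(Ku^{n+1}+p^n).
\]
\emph{The step from $Y^n$ to $Y^{n+1}$ is therefore exactly a step of (\ref{alg}), with data space $e^\perp$ and with $J_{s_n}$ in place of $J$.} Below, $D_n$ and $G_n$ refer to this reduced step, and $V_s$ is the functional (\ref{V}) formed with $J_s$.

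We need three properties of $J_s$. First, the formula for the projection on a ball shows that
\begin{equation}
p\in\partial J_s(y_0+\omega)\quad\Longleftrightarrow\quad
\omega=\frac{\epsilon\,(\omega+p)}{\max\left(\epsilon,\sqrt{s^2+\|\omega+p\|^2}\right)}.\label{subgrad}
\end{equation}
In that case $p$ is a nonnegative multiple of $\omega$, and
\begin{equation}
|s|\,\|\omega\|\leq\epsilon(\epsilon+\|p\|),\qquad s\omega=\epsilon p+o(1)\quad(s\to\infty,\ p\text{ bounded}).\label{omega}
\end{equation}
Second, for $s>\epsilon$ and $\|\omega\|\leq\epsilon$ one has $\frac{s-\epsilon}{2\epsilon}\|\omega\|^2\leq J_s(y_0+\omega)\leq\frac s\epsilon\|\omega\|^2$. Consequently
\begin{equation}
[y_0+\omega,p]_{J_s}=O(1/s)\quad\text{if }\omega=O(1/s)\text{ and }p=O(1).\label{smallgap}
\end{equation}
Third, the derivative of $J_s(y_0+\omega)$ with respect to $|s|$ lies in $[0,\|\omega\|^2/\epsilon]$. For $s\leq s'$, with $s_-=\max(-s,0)$, this gives
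\begin{equation}
J_{s'}(y_0+\omega)\leq J_s(y_0+\omega)+\frac{s'-s}{\epsilon}\|\omega\|^2,\qquad J_{s'}^*\leq J_s^*+\epsilon(s_--s'_-).\label{Jchange}
\end{equation}

The limit problem for $s\to\infty$ is the minimization of $H(Au)$ subject to $Ku=y_0$. Let $\mathcal M$ be its set of minimizers, and let
\[
\mathcal S=\{(u,w,p,0):\ Ku=y_0,\ w\in\partial H(Au),\ p\in e^\perp,\ A^Tw+K^Tp=0\}.
\]
The set $\mathcal M$ is nonempty. As $H$ is finite and the constraint is affine, $\mathcal M$ consists of the first components of the points of $\mathcal S$. For $(u,w,p,0)\in\mathcal S$ and $\hat u\in\mathcal M$,
\begin{equation}
[A\hat u,w]_H=H(A\hat u)-H(Au)-\langle w,A(\hat u-u)\rangle=0.\label{product}
\end{equation}
All minimizers therefore have the same closed convex set of multipliers $(w,p)$. We write $p_*$ for the vector $p$ of least norm that occurs in it.

\subsection{Comparison with solution paths}

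We use the following standard facts \citep{BCR,vdD}. Sets defined by first order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. The graph of a real semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic function of one variable is monotone on each of finitely many pieces. As $s\to\infty$, it is either eventually zero or asymptotic to $cs^\nu$ with $c\neq0$ and $\nu$ rational. In particular, a bounded semialgebraic curve has finite total variation and a limit at infinity.

A \emph{path} is a bounded semialgebraic family of reference points $\hat Y_s=(\hat u_s,\hat w_s,\hat p_s,0)$, defined on a half-line $s\geq\bar s$, with the following properties: its gap $\Gamma(s)$ with respect to $H$ and $J_s$ is bounded, $K\hat u_s-y_0=O(1/s)$, and $\lim_{s\to\infty}\hat u_s\in\mathcal M$. We write $\hat Y_*=\lim_{s\to\infty}\hat Y_s$. Put $F_s(u)=H(Au)+J_s(Ku)$.

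\begin{lemma}\label{paths}
Let $u^\dagger\in\mathcal M$ and $0<\rho\leq\infty$, and let $B_\rho=\{u:\|u-u^\dagger\|\leq\rho\}$. There is a bounded semialgebraic map $s\mapsto(u_{\rho,s},w_{\rho,s},p_{\rho,s})$ on $\mathbb R$ such that $u_{\rho,s}$ minimizes $F_s$ on $B_\rho$, and
\begin{equation}
\begin{gathered}
w_{\rho,s}\in\partial H(Au_{\rho,s}),\qquad p_{\rho,s}\in\partial J_s(Ku_{\rho,s}),\\
\langle A^Tw_{\rho,s}+K^Tp_{\rho,s},u-u_{\rho,s}\rangle\geq0\quad\text{for all }u\in B_\rho.
\end{gathered}\label{ballkkt}
\end{equation}
Omit the index $\rho$ when $\rho=\infty$. Then $(u_{\rho,s},w_s,p_s,0)$ is a path with gap
\[
m_\rho(s)=\min_{B_\rho}F_s-\min F_s.
\]
In particular $Y_s=(u_s,w_s,p_s,0)$ is a path with gap zero. Its limit $Y_*$ belongs to $\mathcal S$ and has third component $p_*$.
\end{lemma}

\begin{proof}
If $F_s(u)\leq F_s(u^\dagger)=H(Au^\dagger)$, then $H(Au)\leq H(Au^\dagger)$ and $\|Ku-y_0\|\leq\epsilon$. So minimizers exist and are bounded uniformly in $s$, and $m_\rho$ is bounded. The functions $H$, $J_s$ and the indicator of $B_\rho$ are continuous at $Au^\dagger$, $Ku^\dagger$ and $u^\dagger$ respectively. The sum and chain rules for subdifferentials therefore give (\ref{ballkkt}), and we make a semialgebraic selection.

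Drop the indices for a moment. The vector $w$ is bounded because $H$ is Lipschitz. By (\ref{ballkkt}), $A^Tw+K^Tp+t(u-u^\dagger)=0$ for some $t\geq0$. Take the inner product with $u-u^\dagger$ and use $\langle p,Ku-y_0\rangle\geq0$. This gives $t\|u-u^\dagger\|\leq\|A^Tw\|$, so $K^Tp$ is bounded. As $p$ is a multiple of $Ku-y_0\in\ran K$, it is bounded too. Now (\ref{omega}) gives $Ku_{\rho,s}-y_0=O(1/s)$. Together with $H(Au_{\rho,s})\leq H(Au^\dagger)$, this shows that the limit of $u_{\rho,s}$ is in $\mathcal M$.

For $\rho=\infty$, (\ref{ballkkt}) says that $Y_s$ is a reference point with gap zero. Thus $H^*(w_s)+J_s^*(p_s)=-\min F_s$, which gives the stated gap. We have $Y_*\in\mathcal S$ because the graph of $\partial H$ is closed. Finally, for any $(u,w,p,0)\in\mathcal S$,
\[
0\leq\langle w_s-w,A(u_s-u)\rangle=-\langle p_s-p,Ku_s-y_0\rangle.
\]
Since $p_s$ is a nonnegative multiple of $Ku_s-y_0$, it follows that $\langle p_s-p,p_s\rangle\leq0$. Hence $\|p_s\|\leq\|p\|$, and so $p_s\to p_*$.
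\end{proof}

We fix one path $Y_s$ as in the lemma and write $Y_*=(u_*,w_*,p_*,0)$.

\begin{lemma}\label{tracking}
For every path $\hat Y_s$ there is a nonincreasing function $\psi$, which tends to zero at infinity and does not depend on the starting point, with the following property. Put $E_n=V_{s_{n-1}}(Y^n;\hat Y_{s_{n-1}})$. If $n\geq1$ and $s_{n-1}\geq\bar s$, then
\begin{equation}
E_{n+1}+D_n+G_n\leq E_n+\left(\psi(s_{n-1})-\psi(s_n)\right)(1+E_n)+\Gamma(s_n),\label{trackeq}
\end{equation}
where $G_n$ is formed with $\hat Y_{s_n}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lyap}, it suffices to bound the increase of $V_s(Y^n;\hat Y_s)$ as $s$ moves from $s_{n-1}$ to $s_n$. Apart from terms that do not depend on $s$, this function equals
\begin{align*}
&\Phi(Y^n-\hat Y_s)-\tfrac12\langle A\hat u_s,w^n\rangle-\langle K\hat u_s,p^n\rangle-\tfrac12\langle\zeta^n,\hat p_s\rangle\\
&\qquad+h(s)+\tfrac{2+\theta}2J_s^*(p^n)+\tfrac{1+\theta}2J_s(\zeta^n),
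\end{align*}
where $h(s)=\frac12H(A\hat u_s)+J_s(K\hat u_s)+\frac12J_s^*(\hat p_s)$. The function $h$ is semialgebraic. It is bounded because $\Gamma$ is bounded and $|J_s^*(p)|\leq(\|y_0\|+\epsilon)\|p\|$.

The first line increases by at most $C(1+\|Y^n\|)\|\hat Y_{s_n}-\hat Y_{s_{n-1}}\|$. The increase of $J_s^*(p^n)$ is bounded in (\ref{Jchange}). For the last term, note that $\Pi b^n=p^n+(1-\theta)\Pi r^n$ belongs to $\partial J_{s_{n-1}}(\zeta^n)$. By (\ref{omega}) and $\|\zeta^n-y_0\|\leq\epsilon$,
\[
\|\zeta^n-y_0\|^2\leq C\,\frac{1+\|Y^n\|^2}{1+s_{n-1}^2}.
\]
By (\ref{Jchange}) and (\ref{sinc}), $J_s(\zeta^n)$ then increases by at most
\[
C(1+\|Y^n\|^2)(\arctan s_n-\arctan s_{n-1}).
\]
Since $1+\|Y^n\|^2\leq C(1+E_n)$, we can take
\[
\psi(s)=C\left(\mathrm{Var}_{[s,\infty)}\hat Y+\mathrm{Var}_{[s,\infty)}h+s_-+\tfrac\pi2-\arctan s\right).
\]
None of the constants depends on the starting point.
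\end{proof}

\subsection{Convergence of the reduced iterates}
\label{convsection}

In this subsection we assume that the original iteration (\ref{alg}) has no fixed point. The symbol $G_n$ now always refers to the path $Y_s$.

\begin{lemma}\label{plemma}
The sequence $Y^n$ is bounded, $Y^{n+1}-Y^n\to0$, $\sum(D_n+G_n)<\infty$ and $s_n\to\infty$. All cluster points of $Y^n$ belong to $\mathcal S$, and $p^n\to p_*$. Moreover, every path satisfies
\begin{equation}
\Phi(Y^M-\hat Y_*)\leq\Phi(Y^N-\hat Y_*)+\sum_{n=N}^{M-1}\Gamma(s_n)+o(1)\label{fejer}
\end{equation}
as $N\to\infty$, uniformly in $M\geq N$.
\end{lemma}

\begin{proof}
The first three statements follow from Lemma~\ref{tracking} for $Y_s$, together with facts (a) and (b) of Section~\ref{fixedsection}. If the monotone sequence $s_n$ were bounded, the full sequence $X^n$ would be bounded and its increments would tend to zero. A cluster point would then be a fixed point. Hence $s_n\to\infty$.

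By (\ref{omega}) we have $\zeta^n-y_0=O(1/s_{n-1})$, and so $Ku^n\to y_0$. Also $q^n-Au^n\to0$, and the third line of (\ref{alg}) gives $A^Tw^n+K^Tp^n\to0$. Since $w^n\in\partial H(q^n)$, the cluster points belong to $\mathcal S$.

Now take any path. The three brackets in $E_n$ that involve $J_s$ tend to zero by (\ref{smallgap}). The remaining bracket equals
\[
H(A\hat u_{s_{n-1}})-H(q^n)-\langle w^n,A\hat u_{s_{n-1}}-q^n\rangle.
\]
By (\ref{product}) it tends to zero along every convergent subsequence of $Y^n$. Thus $E_n=\Phi(Y^n-\hat Y_*)+o(1)$. In particular $E_n$ is bounded, and summing (\ref{trackeq}) gives (\ref{fejer}).

It remains to show that $p^n\to p_*$. By (\ref{four}) and (\ref{omega}),
\begin{equation}
G_n\geq\langle\zeta^{n+1}-Ku_{s_n},\Pi b^{n+1}-p_{s_n}\rangle=\frac\epsilon{s_n}\left(\|p^n-p_*\|^2+o(1)\right).\label{Gp}
\end{equation}
Suppose that a cluster point $Y^\dagger$ has $p^\dagger\neq p_*$. Choose $t>0$ such that $\Phi(Y-Y^\dagger)\leq2t$ implies $\|p-p_*\|\geq\frac12\|p^\dagger-p_*\|$. By (\ref{smallgap}), the constant map $Y^\dagger$ is a path with $\Gamma(s)\leq C_1/s$ for large $s$.

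Take $N$ large, with $Y^N$ close to $Y^\dagger$. Let $M$ be the first index with $\sum_{n=N}^MC_1/s_n\geq t$. It exists because $s_n=O(n)$. By (\ref{fejer}), $\Phi(Y^n-Y^\dagger)\leq2t$ for $N\leq n\leq M$. Then (\ref{Gp}) bounds $\sum_{n=N}^MG_n$ from below by a positive constant independent of $N$. This contradicts $\sum G_n<\infty$.
\end{proof}

The next lemma is the only place where the form of the $\ell_1$-norm is used.

\begin{lemma}\label{wlemma}
If $H=\mu\|\cdot\|_1$, then $w^n$ converges.
\end{lemma}

\begin{proof}
Let $W=\{w:\|w_i\|\leq\mu\text{ for all }i\}$, so that
\[
\partial H(q)=\{w\in W:\langle w,q\rangle=H(q)\}.
\]
Let $w^\dagger$ be a cluster point of $w^n$ and put $d=w^\dagger-w_*$. By Lemma~\ref{plemma}, $A^Tw^\dagger=-K^Tp_*=A^Tw_*$, so $A^Td=0$.

We claim that $w_s+\frac12d\in W$ for large $s$. For a block with $d_i=0$ there is nothing to check. If $d_i\neq0$, the $i$-th block tends to the midpoint of two distinct points of a Euclidean ball, and this midpoint is an interior point. The claim follows. As $\langle d,Au_s\rangle=0$, we obtain $w_s+\frac12d\in\partial H(Au_s)$. Hence $Y_s+(0,\frac12d,0,0)$ is a second path with gap zero.

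By (\ref{fejer}), $\Phi(Y^n-\hat Y_*)$ converges for both paths. The difference of these two sequences is $-\frac12\langle w^n-w_*,d\rangle+\frac18\|d\|^2$, so $\langle w^n,w^\dagger-w_*\rangle$ converges. If $w^\ddagger$ is another cluster point, it follows that $\langle w^n,w^\dagger-w^\ddagger\rangle$ converges. Computing the limit along both subsequences gives $\|w^\dagger-w^\ddagger\|^2=0$.
\end{proof}

To treat $u^n$ we use minimizers of $F_s$ on small balls around a cluster point. The multipliers of these local problems control the sum of their gaps for as long as $u^n$ stays in the ball. Inequality (\ref{fejer}) then keeps $u^n$ from leaving it.

\begin{lemma}\label{ulemma}
If $H$ is admissible and $w^n$ converges, then $u^n$ converges to a point of $\mathcal M$.
\end{lemma}

\begin{proof}
Let $u^\dagger\in\mathcal M$ be a cluster point of $u^n$. We use the notation of Lemma~\ref{paths} for this point.

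\emph{Step 1: small balls have comparable gaps.} The function $m_\rho(s)$ is nonnegative, semialgebraic in $(\rho,s)$, and nonincreasing in $\rho$. Define $\nu(\rho)$ by $m_\rho(s)\sim c(\rho)s^{\nu(\rho)}$, with $\nu(\rho)=-\infty$ if $m_\rho$ is eventually zero. There is a nonzero polynomial with
\[
\sum_{i,j}P_{ij}(\rho)\,s^i\,m_\rho(s)^j=0.
\]
For all but finitely many $\rho$, the numbers $P_{ij}(\rho)$ are not all zero. If $\nu(\rho)$ is finite for such a $\rho$, two distinct terms must have the same order in $s$. Then $\nu(\rho)=(i'-i)/(j-j')$ for two of the index pairs. So $\nu$ takes finitely many values. Being monotone, it is constant on an interval $(0,\rho_0)$. Fix $\rho<\rho_0$ and put $\sigma=\rho/4$. Then
\begin{equation}
m_\sigma(s)\leq Cm_\rho(s)\quad\text{for all large }s.\label{compare}
\end{equation}

\emph{Step 2: the gaps have a small sum while $u^n$ stays in $B_\rho$.} Write $s=s_n$ and
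\[
L_n(w,p)=H(q^{n+1})+J_s(\zeta^{n+1})+\langle w,Au^{n+1}-q^{n+1}\rangle+\langle p,Ku^{n+1}-\zeta^{n+1}\rangle.
\]
If $u^{n+1}\in B_\rho$, the subgradient inequalities and (\ref{ballkkt}) give
\begin{align*}
L_n(w_{\rho,s},p_{\rho,s})&\geq F_s(u_{\rho,s})+\langle A^Tw_{\rho,s}+K^Tp_{\rho,s},u^{n+1}-u_{\rho,s}\rangle\\
&\geq\min F_s+m_\rho(s).
\end{align*}
On the other hand,
\[
L_n(w_s,p_s)=\min F_s+[q^{n+1},w_s]_H+[\zeta^{n+1},p_s]_{J_s}\leq\min F_s+G_n.
\]
Subtracting and using (\ref{qb}), we find that $m_\rho(s_n)\leq\gamma_n$ whenever $u^{n+1}\in B_\rho$, where
\begin{align*}
\gamma_n=G_n&+\langle w_{\rho,s_n}-w_{s_n},(1-AA^T)(w^{n+1}-w^n)\rangle\\
&+\theta^{-1}\langle p_{\rho,s_n}-p_{s_n},p^{n+1}-p^n\rangle.
\end{align*}
The left factors in these inner products have finite total variation in $n$, because $s_n$ is monotone. The sequences $w^n$ and $p^n$ converge. Summation by parts therefore shows that the series $\sum\gamma_n$ converges. With (\ref{compare}) and the Cauchy criterion we obtain
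\begin{equation}
\sum_{n=N}^{M-1}m_\sigma(s_n)=o(1)\quad(N\to\infty),\label{blocks}
\end{equation}
uniformly over all $M\geq N$ for which $u^{N+1},\ldots,u^M\in B_\rho$.

\emph{Step 3: the iterates stay in $B_\rho$.} Apply (\ref{fejer}) to the path $(u_{\sigma,s},w_s,p_s,0)$, and let $\hat u\in B_\sigma$ be the limit of $u_{\sigma,s}$. We have $p^n\to p_*$, $\Pi r^n\to0$ and $A^T(w^n-w_*)\to0$, and $w^n$ converges. By (\ref{Phi}),
\[
\Phi(Y^n-\hat Y_*)=\tfrac12\|u^n-\hat u\|^2+\text{constant}+o(1).
\]
Together with (\ref{blocks}) this gives
\[
\|u^M-\hat u\|^2\leq\|u^N-\hat u\|^2+o(1),
\]
uniformly over the same $M$. Since $u^\dagger$ is a cluster point, we can fix $N$ such that the right hand side is at most $4\sigma^2$, and such that $\|u^{n+1}-u^n\|\leq\sigma$ for $n\geq N$. If $u^{N+1},\ldots,u^M\in B_\rho$, which is an empty condition for $M=N$, then
\[
\|u^{M+1}-u^\dagger\|\leq\|u^{M+1}-u^M\|+\|u^M-\hat u\|+\|\hat u-u^\dagger\|\leq4\sigma=\rho.
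\]
By induction, $u^n\in B_\rho$ for all $n>N$. As $\rho$ can be arbitrarily small, $u^n\to u^\dagger$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}\label{main}
Let $0<\theta\leq1$, $\|K\|^2<4/(2+\theta)$ and $\|A\|^2<4/3$. Let $H=\mu\|\cdot\|_1$ with $\mu>0$, and let $J$ be the indicator function of $\{z:\|z-y\|\leq\epsilon\}$. For every $y$, every $\epsilon\geq0$ and every starting point, the sequences $u^n$ and $w^n$ of iteration (\ref{alg}) converge. The limit of $u^n$ is a minimizer of problem (\ref{relaxed}).
\end{theorem}

\begin{proof}
Problem (\ref{relaxed}) has a minimizer, because $\|Au\|_1+\|Ku\|$ is a norm. If $\epsilon>\epsilon_0$, Slater's condition holds. If $\epsilon=\epsilon_0=0$, the constraint is affine. In both cases (\ref{kkt}) has a solution and Theorem~\ref{fixed} applies.

If $\epsilon=0<\epsilon_0$, define $e$ and $\Pi$ as before. Then $z^n=y$ for $n\geq1$, and $(u^n,w^n,\Pi v^n,\Pi r^n)$ is a run of (\ref{alg}) for the constraint $Ku=y_0$. This is the affine case again.

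Let $0<\epsilon\leq\epsilon_0$. If there is a fixed point, the constraint is feasible, so $\epsilon=\epsilon_0$ and Theorem~\ref{fixed} applies. If there is none, Lemmas~\ref{wlemma} and~\ref{ulemma} show that $w^n$ converges and that $u^n$ converges to a point of $\mathcal M$. Since $\|Ku-y\|\leq\epsilon_0$ is equivalent to $Ku=y_0$, the set $\mathcal M$ is the solution set of (\ref{relaxed}).
\end{proof}

The same conclusion holds for every differentiable admissible $H$, with $H(Au)$ as the objective in (\ref{relaxed}). This includes the Huber variant of total variation. Indeed, by (\ref{product}) every cluster point of $w^n$ then equals $\nabla H(Au_*)$, which replaces Lemma~\ref{wlemma}.

The behavior of the remaining variable $v^n$ can be described precisely. Note that for $H=\mu\|\cdot\|_1$, one has $p_*=0$ exactly when some $u$ satisfies both $Ku=y_0$ and $Au=0$.

\begin{theorem}\label{growth}
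Assume (\ref{steps}), let $H$ be admissible, and let $0<\epsilon\leq\epsilon_0$. Iteration (\ref{alg}) has a fixed point if and only if $\epsilon=\epsilon_0$ and $p_*=0$. In all other cases $\Pi v^n\to p_*$, and the following hold.
\begin{itemize}
\item[(i)] If $\epsilon<\epsilon_0$, then $\langle v^n,e\rangle\sim\theta(\epsilon_0-\epsilon)n$.
\item[(ii)] If $\epsilon=\epsilon_0$, then $\langle v^n,e\rangle\sim\kappa n^{1/3}$ with $\kappa=\left(\frac32\theta\epsilon\|p_*\|^2\right)^{1/3}$, and
\begin{equation}
Ku^n-y_0=\left(\frac\epsilon\kappa\,p_*+o(1)\right)n^{-1/3}+\Pi r^n,\qquad\sum_n\|\Pi r^n\|^2<\infty.\label{rate}
\end{equation}
In particular $\limsup_n n^{1/3}\,\mathrm{dist}(u^n,\mathcal M)>0$ for every starting point.
\end{itemize}
\end{theorem}

\begin{proof}
At a fixed point, $Ku$ lies in the ball, so $\epsilon=\epsilon_0$ and $Ku=y_0$. The vector $v$ is normal to the ball at $y_0$, so $\Pi v=0$ and $(u,w,0,0)\in\mathcal S$. Conversely, such a point of $\mathcal S$ is a fixed point when $\epsilon=\epsilon_0$.

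In the other cases, Lemma~\ref{plemma} gives $s_n\to\infty$, $p^n\to p_*$ and $\xi^n:=Ku^{n+1}+p^n-y_0\to p_*$. For large $n$, formula (\ref{sinc}) becomes
\[
s_{n+1}-s_n=\theta\epsilon_0-\frac{\theta\epsilon s_n}{\sqrt{s_n^2+\|\xi^n\|^2}}
=\theta(\epsilon_0-\epsilon)+\frac{\theta\epsilon\|p_*\|^2+o(1)}{2s_n^2}.
\]
This proves (i). In case (ii) it gives $s_{n+1}^3-s_n^3\to\kappa^3$. Formula (\ref{rate}) then follows from $Ku^n=\zeta^n+\Pi r^n$, (\ref{omega}) and (\ref{Dlower}). Since $\sum n^{-2/3}=\infty$, formula (\ref{rate}) excludes $Ku^n-y_0=o(n^{-1/3})$.
\end{proof}

\section{Sharpness of the assumptions}
\label{sharpsection}

\subsection{Step sizes}

Oscillating examples of the following kind are familiar from the special cases mentioned in Section~\ref{algsection} \citep{HMYb,LiYan21,BUG}.

\begin{theorem}\label{sharp}
Let $0<\theta\leq1$ and $\alpha,\beta>0$. Suppose that $\alpha^2\geq4/3$ or $\beta^2\geq4/(2+\theta)$. There are an instance of (\ref{problem}) with $\|A\|=\alpha$ and $\|K\|=\beta$, and a starting point, for which $u^n$ does not converge, although (\ref{alg}) has a fixed point.
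\end{theorem}

\begin{proof}
Take $u\in\mathbb R^2$, $Au=\alpha u_1$, $Ku=\beta u_2$, $y=0$, $\epsilon=0$ and $z^0=0$. The origin is a fixed point, and the iteration splits into two independent parts. With $P_\mu$ the projection on $[-\mu,\mu]$, the first part is
\[
w^{n+1}=P_\mu\left((1-\alpha^2)w^n+\alpha u_1^n\right),\qquad u_1^{n+1}=u_1^n-\alpha w^{n+1}.
\]
If $\alpha^2\geq4/3$, it has the periodic solution $w^n=(-1)^n\mu$, $u_1^n=-\alpha w^n/2$. The second part is
\[
u_2^{n+1}=(1-\beta^2)u_2^n-\beta v^n,\qquad v^{n+1}=v^n+\theta\beta u_2^{n+1}.
\]
Its characteristic polynomial $\lambda^2-(2-(1+\theta)\beta^2)\lambda+1-\beta^2$ takes the value $4-(2+\theta)\beta^2$ at $\lambda=-1$. If $\beta^2\geq4/(2+\theta)$, there is thus an eigenvalue $\lambda\leq-1$. Its eigenvector has $u_2\neq0$.
\end{proof}

\subsection{The penalty}

Apart from Lemma~\ref{wlemma}, the lemmas of Section~\ref{allsection} hold for every admissible $H$. Theorem~\ref{main} does not, because $u^n$ and $w^n$ can rotate slowly around each other.

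\begin{theorem}\label{rotation}
For every $0<\theta\leq1$ there are an admissible $H$, matrices with $\|A\|=\|K\|=1$, a feasible ball constraint and a starting point for which $u^n$ is bounded and does not converge.
\end{theorem}

\begin{proof}
For $u=(\eta,a)\in\mathbb R^2$ let $Au=(\eta,a,0)$ and $Ku=(\eta,0)$. Take $y=(0,-1)$ and $\epsilon=\epsilon_0=1$. Then $y_0=0$, and we identify $e^\perp$ with $\mathbb R$. On the cube $[-\frac14,\frac14]^3$ put
\[
H_0(\eta,a,t)=-\eta+3\eta^2+a^2\eta^4+|t-a\eta^3|.
\]
With $x=a\eta$, the Hessians of $3\eta^2+a^2\eta^4\pm a\eta^3$ have first diagonal entry $6\pm6x+12x^2$ and determinant $\eta^4(3\mp36x-40x^2)$. They are positive semidefinite for $|x|\leq1/16$. So $H_0$ is a maximum of two convex functions. Let $\Lambda>0$ be a Lipschitz constant of $H_0$, and let $H(q)$ be the minimum of $H_0(q')+\Lambda\|q-q'\|$ over $q'$ in the cube. Then $H$ is admissible and equals $H_0$ on the cube.

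Let $\hat\eta_s$ minimize $-\eta+3\eta^2+J_s(\eta)$, and put $\hat p_s=1-6\hat\eta_s\in\partial J_s(\hat\eta_s)$. By (\ref{omega}), $\hat\eta_s=O(1/s)$. For large $s$,
\[
\hat Y_s=\left((\hat\eta_s,0),(-\hat p_s,0,0),\hat p_s,0\right)
\]
is therefore a path with gap zero. Choose a starting point with $s_0$ large and $Y^0=\hat Y_{s_0}+((0,a_0),0,0,0)$, where $a_0\neq0$ is small. Lemma~\ref{lyap} gives $E_1\leq a_0^2/2$. Lemma~\ref{tracking} then gives $1+E_n\leq(1+a_0^2/2)\exp\psi(s_0)$ for all $n$. We can thus keep the whole sequence $Y^n$ as close as we like to $\hat Y_*=(0,(-1,0,0),1,0)$.

In particular $p^n$ stays near $1$. If there were a fixed point, $X^n$ would converge to one by Theorem~\ref{fixed}, and then $p^n\to0$. So Theorem~\ref{growth}(ii) applies, with $p_*>0$. Write $u^n=(\eta_n,a_n)$. By (\ref{rate}) and the Cauchy--Schwarz inequality, $\sum\eta_n^4<\infty$, and $\eta_n^3$ differs by an absolutely summable sequence from a sequence asymptotic to a positive multiple of $1/n$.

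Let $c_n$ be the third component of $w^n$. The point $q^{n+1}=(\eta_{n+1},a_{n+1},c_n-c_{n+1})$ lies in the interior of the cube, and $|c_{n+1}|<1$. The inclusion $w^{n+1}\in\partial H(q^{n+1})$ therefore forces the argument of the absolute value to vanish. It also shows that the second component of $w^{n+1}$ is $2a_{n+1}\eta_{n+1}^4-c_{n+1}\eta_{n+1}^3$. By (\ref{alg}) this component equals $a_n-a_{n+1}$. Hence
\begin{equation}
\begin{pmatrix}a_n\\c_n\end{pmatrix}=
\begin{pmatrix}1+2\eta_{n+1}^4&-\eta_{n+1}^3\\ \eta_{n+1}^3&1\end{pmatrix}
\begin{pmatrix}a_{n+1}\\c_{n+1}\end{pmatrix}.\label{rot}
\end{equation}
The norms of these matrices are $1+O(\eta_{n+1}^4)$, so their product is finite. As $a_0\neq0$, the vectors $(a_n,c_n)$ are bounded away from zero.

Suppose that $a_n$ converges. If its limit is not zero, summing the second row of (\ref{rot}) shows that $c_n$ is unbounded, which is impossible. If its limit is zero, $|c_n|$ is eventually bounded away from zero. As $c_{n+1}-c_n\to0$, the sign of $c_n$ is eventually constant. Summing the first row then shows that $a_n$ is unbounded, which is also impossible.
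\end{proof}

\section{Conclusions}

For each $0<\theta\leq1$, the step size region of GBPDNA was determined exactly. It is the rectangle $\tau_1\|K\|^2<4/(2+\theta)$, $\tau_2\|A\|^2<4/3$. The two conditions remain separate, and they suffice for arbitrary convex $H$ and $J$ whenever a fixed point exists.

For the $\ell_1$-norm and Huber penalties with a ball constraint, no assumption on the data is needed. If the requested misfit can be attained, the model iterates converge to a solution. Otherwise they converge to a least squares solution of smallest penalty. For $\epsilon>0$, the multiplier $v^n$ distinguishes the cases. It converges when $\epsilon>\epsilon_0$ and grows linearly when $\epsilon<\epsilon_0$. When $\epsilon=\epsilon_0$ and the minimal penalty is positive, it grows like $n^{1/3}$.

Relaxation parameters $\theta>1$ were not treated, since Lemma~\ref{lyap} uses that $v^{n+1}$ is a convex combination of $v^n$ and $b^{n+1}$.

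\end{document}
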